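# Frugal Exploration: How Few Overrides Does a Greedy Host Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A host–override agent follows a greedy policy and departs from it only occasionally. We ask how few departures are enough when each is timed and aimed as well as possible. For the Gaussian linear bandit on the unit sphere in fixed dimension, average Bayes regret $\rho$ takes $\Theta(\log(1/\rho))$ overrides in expectation, over a polynomial range of $\rho$. Forced exploration spends order $1/\rho$. The lower bound holds for every policy and every dimension $d\ge2$. With independent arms the answer is $\rho^{-1/2}$ up to logarithms, which is exponentially larger. The annealed schedule of Delight-gated exploration has the right mean for the sphere but too little variance: no gate run under it gets regret below $T/\mathrm{polylog}\,T$.

## 1 Introduction

Bandit theory usually charges an agent only for regret. A deployed system also counts how often it overrules its production policy. Osband [1] builds Delight-gated exploration (DE) around this second cost. A greedy host acts by default, a schedule offers about $M\log T$ overrides, and a gate decides which to take. For linear bandits, [1] bounds the number of overrides taken, but gives no bound on the regret they buy.

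We ask for the best possible exchange rate. *How many overrides does a greedy host need to reach a given regret?*

The obvious guess treats an override as a sample. Then $N$ overrides give variance $1/N$ and, on the sphere, average regret $1/N$. This guess ignores the host's own observations. They are plentiful, but nearly useless while the host repeats one action. On a curved action set, a small change of belief moves the host. One override can therefore start a long experiment that the host runs by itself.

There are three results. First, we determine the order of the exchange rate on the sphere (Sections 3.1 and 3.2). The main step is a logarithmic lower bound for all policies. Second, we show that the overrides must be spent very unevenly across runs, which rules out DE's schedule for every gate and price (Section 3.3). Third, we show that independent arms admit no such saving (Section 3.4).

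## 2 Algorithm

### 2.1 Definition

We use the linear Gaussian model of [1] with unit variances. Fix $d\ge2$ and draw $\theta\sim\mathcal N(0,I_d)$. Action $x_t\in\mathcal A$ returns $x_t^\top\theta$ plus independent $\mathcal N(0,1)$ noise. Before round $t$ the posterior is $\mathcal N(m_t,\Sigma_t)$, where
$$\Sigma_t^{-1}=V_t=I+\sum_{i<t}x_ix_i^\top .$$
The host action $h_t$ maximizes $x^\top m_t$ over $\mathcal A$. Until Section 3.4, $\mathcal A$ is the unit sphere, so $h_t=m_t/|m_t|$. We set $h_t=e_1$ if $m_t=0$.

Round $t$ is an *override* if $x_t\ne h_t$. Let $N_T$ count overrides up to the horizon $T$. Bayes regret and *override complexity* are
$$R_T=\mathbb E\sum_{t\le T}\Big(\max_{x\in\mathcal A}x^\top\theta-x_t^\top\theta\Big),\qquad N^\star(\rho)=\inf\{\mathbb EN_T:R_T\le\rho T\}.$$
The infimum covers all policies, including randomized policies that know $T$.

Write $a_t=h_t^\top\Sigma_th_t$ for the posterior variance of the host's mean reward. When $a_t$ is small, the host has stopped learning.

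> **Algorithm 1: Nudging, with patience $n$.**
> For stages $j=1,\dots,d$, repeat the following with $y=e_j^\top m_t$ and $w=e_j^\top\Sigma_te_j$.
> 1. If $|y|\le w$ and $w>1/n$, play $e_j$. This is a *nudge*.
> 2. Otherwise, if $a_t>1/n$, play the host.
> 3. Otherwise, end stage $j$.
>
> After stage $d$, always play the host.

### 2.2 A Local-Time View

Here is the intuition. Suppose all coordinates but one are known. The last has posterior mean $y$ and variance $w$. The host learns about it whenever $y\ne0$, and stalls at $y=0$. A nudge restarts it by moving $y$ about $w$.

The posterior returns to zero at variance scale $w$ with probability about $\sqrt w$. Escaping then takes about $1/\sqrt w$ nudges. Each dyadic scale therefore costs a constant in expectation.

## 3 Why It Works: Structural Analysis

Write $L=\log T$. Below, $c$ and $C$ are absolute positive constants, $K$ depends only on $d$, and $T$ is large enough in terms of $d$.

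### 3.1 Logarithmically Many Overrides Suffice

**Theorem 1 (Upper bound).**

(a) If $L^KT^{-1/3}\le\rho\le L^{-K}$, then Algorithm 1 with a suitable $n$ has $R_T\le\rho T$ and $\mathbb EN_T\le Cd\log(1/\rho)$.

(b) Some policy has $R_T\le L^K\sqrt T$ and $\mathbb EN_T\le L^K$.

*Proof sketch.* Each nudge raises $\mathbb E|y|$ by order $w$. Once the variance is below $w$, only $O(w)$ of growth remains on average. This counts the nudges. For regret, the host's actions at the ends of consecutive stages both have accurately known values. Their difference reveals the new coordinate. Appendix B proves (a). Part (b) adapts the patience to the variance scale and is proved in Appendix E.

### 3.2 Every Policy Pays the Logarithm

**Theorem 2 (Lower bound).** Let $T^{-1/2}\le\rho\le L^{-K}$. Every policy with $R_T\le\rho T$ satisfies
$$\mathbb EN_T\ge c\log(1/\rho).$$
If it also has $\mathbb EN_T\le L^{3/2}$, then $\mathbb EN_T^2\ge\rho^{-1/200}$.

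In the range of Theorem 1(a), we conclude that
$$c\log(1/\rho)\le N^\star(\rho)\le Cd\log(1/\rho).$$

*Proof sketch.* A general policy can move many directions at once and make eigenvalues collide. One potential handles all of this:
$$\Psi_t=\big|\operatorname{adj}\big(I-\lambda_{\min}(V_t)\Sigma_t\big)\,m_t\big|.$$
It measures the host's exposure to the least known direction. Host rounds contract it, apart from multiplicative noise. Overrides move it only slightly, because the adjugate is a polynomial.

These facts force a successful, frugal policy through a *trap*. There, all directions but one are well known and the sign of the last is in doubt. From a trap, only overrides can supply the growth of $\mathbb E\Psi_t$ that learning requires. Each variance scale charges a constant. Appendix C has the proof.

### 3.3 The Default Schedule Cannot Keep Up

DE offers an override in round $t$ with probability $\varepsilon_t=M/(M+t)$, independently across rounds. The expected number of offers is logarithmic, as in Theorem 1. But the rare runs that need many overrides cannot get them.

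**Corollary 3 (No gate rescues the schedule).** Fix $M$. Consider any policy that overrides the greedy host only when this schedule offers it. For large $T$, it has $R_T\ge T/L^{\max\{K,600\}}$.

*Proof.* The schedule gives $\mathbb EN_T=O(L)$ and $\mathbb EN_T^2=O(L^2)$. Smaller regret would force $\mathbb EN_T^2\ge L^3$ by Theorem 2. ∎

This covers DE with a greedy host at any price, including horizon-dependent prices.

### 3.4 Independent Arms Need Polynomially Many

Now let $\mathcal A=\{e_1,\dots,e_d\}$, with any fixed tie-breaking rule.

**Theorem 4 (Independent arms).** There is $c_d>0$ such that, for $T^{-1/2}\le\rho\le c_d$,
$$c_d\,\rho^{-1/2}\le N^\star(\rho)\le L^K\rho^{-1/2}.$$

Every observation of a trailing arm must be bought with an override. Appendix D has the proof. For example, regret $T^{3/4}$ takes $T^{1/8+o(1)}$ overrides on these $d$ points. On the sphere that contains them, it takes $\Theta(\log T)$.

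## 4 Limitations and Open Problems

The dimension is fixed, and the two bounds on the sphere differ by a factor of order $d$. For regret between about $\sqrt T$ and $T^{2/3}$, we locate the complexity only between $\log T$ and a power of $\log T$.

The logarithmic exponents grow with $d$. The results are asymptotic, and we report no experiments. They assume an isotropic Gaussian prior and a host updated every round. Other curved action sets remain open.

## 5 Related Work

The closest earlier result is by Rusmevichientong and Tsitsiklis [2]. They show that Bayes regret on the sphere has order $\sqrt T$ in fixed dimension, and attain it with order $\sqrt T$ forced exploration rounds. Theorem 1(b) makes that count polylogarithmic, at a polylogarithmic cost in regret. Recent analyses of randomized and optimistic methods on such sets [3, 4] bound regret without limiting departures from greedy. We know of no earlier lower bound on their expected number in this model.

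Myopic learners can stall at uninformative actions. This is the incomplete learning of Lai and Robbins [5], McLennan [6], and Keskin and Zeevi [7]. We quantify the cheapest repair. Greedy policies can also succeed through random contexts [8, 9]. Our action sets are fixed.

For independent arms, the exponent in Theorem 4 matches the scaling of Chernoff's sequential test [10]. Near ties play the same role in Bayesian best-arm identification [11]. Those problems charge for every sample. Theorem 4 shows that free greedy samples leave the exponent unchanged.

Several tools are borrowed. The nudge count is a discrete form of Tanaka's formula. Lemma 3 uses standard rank-one eigenvalue calculus [12]. The zero set of $\Psi$ is an instance of Hautus's eigenvector test for uncontrollability [13]. Lemma 4 adapts the risk decomposition of [2]. Appendix E uses the reflection principle and a test modeled on the information ratio [14].

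## 6 Conclusion

The value of an override depends on what the host does next. With independent arms, average regret falls polynomially in the expected override budget. On the sphere it falls exponentially, and no policy does better. Reaching that rate requires a budget that can be concentrated on the few runs where the host keeps stalling.

## A Technical Lemmas

We write $X\lesssim Y$ if $X\le L^kY$ for some $k=k(d)$. A quantity is *negligible* if it is $o(T^{-k})$ for every $k$. The exponent $K$ is chosen last. The history $\mathcal H_t$ contains everything observed or chosen before reward $t$, including $x_t$.

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $V_t$, and let $g_t$ be a unit eigenvector for $\lambda_1$. Put
$$p_t=\lambda_1,\quad q_t=\lambda_2,\quad s_t=1/p_t,\quad r_t=|m_t|,\quad u_t=g_t^\top m_t,\quad \|z\|_t^2=z^\top\Sigma_tz .$$
Then $\Psi_t=|u_t|\prod_{j\ge2}(1-\lambda_1/\lambda_j)$.

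The Gaussian update is
$$m_{t+1}=m_t+\Sigma_{t+1}x_t\sqrt{1+\|x_t\|_t^2}\;Z_t,\tag{1}$$
where $Z_t$ is standard normal and independent of $\mathcal H_t$. We have $\Sigma_t/2\preceq\Sigma_{t+1}\preceq\Sigma_t$ and $|m_{t+1}-m_t|\le\sqrt{s_t}\,\|x_t\|_t|Z_t|\le s_t|Z_t|$. Each eigenvalue of $V_t$ grows by at most one per round. The elliptical potential lemma [15] gives
$$\sum_{t\le T}\|x_t\|_t^2\le2d\log(1+T).\tag{2}$$

Let $G$ be the event that $(\theta-m_t)^\top V_t(\theta-m_t)\le L^2$ for all $t\le T+1$ and $|Z_t|\le L$ for all $t\le T$. Each quadratic form is $\chi^2_d$, so $\Pr(G^c)$ is negligible. So is the expected regret on $G^c$. On $G$ we have $|\theta|\le L$ and $r_t\le2L$.

For a unit vector $e$, write $y_t=e^\top m_t$ and $w_t=\|e\|_t^2$. Let $f_t(z)$ be the posterior density of $e^\top\theta$ at $z$. For $w\in\{1,\frac12,\frac14,\dots\}$, *level $w$* consists of the rounds with $w/2<w_t\le w$.

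**Lemma 1 (Value of a sign).** From any time at which $e$ and $z$ are known, $y_t$ and $f_t(z)$ are martingales. Moreover,
$$0\le I_t:=\mathbb E[\,|e^\top\theta|\mid\mathcal H_t]-|y_t|\le2w_tf_t(0)\le\sqrt{w_t}\,e^{-y_t^2/(2w_t)}.$$

*Proof.* Posterior means and densities are martingales. With $b=|y_t|/\sqrt{w_t}$, the Gaussian expected-improvement formula gives $I_t=2\sqrt{w_t}\,(\phi(b)-b\Phi(-b))$. Drop the last term. ∎

**Lemma 2 (Anchor).** Let $\tau\le t$, and let $P$ be an orthogonal projection with $\operatorname{tr}(P\Sigma_\tau P)\le S$. Suppose $m_t-m_\tau=P(m_t-m_\tau)+be$. Then on $G$,
$$\|m_t-be\|_t\le\|m_\tau\|_\tau+2LS,\qquad |b|\sqrt{w_t}\le\|m_t\|_t+\|m_\tau\|_\tau+2LS .$$

*Proof.* Both $Pm_t$ and $Pm_\tau$ lie within $L\sqrt S$ of $P\theta$. On the range of $P$ we have $\|\cdot\|_t\le\sqrt S\,|\cdot|$. Apply the triangle inequality. ∎

**Lemma 3 (One step).** In a host round with $m_t\ne0$, put $\Delta_t=p_{t+1}-p_t$ and $\beta_t=s_{t+1}\sqrt{1+a_t}/r_t$.

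(i) We have $\Delta_t\le\min\{u_t^2/r_t^2,\ q_t-p_t\}$ and
$$\Psi_{t+1}\le\Psi_t\,\frac{q_t}{q_{t+1}}\exp\Big(-\frac{\Delta_t}{q_t-p_t+1}\Big)\,|1+\beta_tZ_t| .$$

(ii) Suppose $q_t\ge4p_t$, and choose signs so that $g_t^\top g_{t+1}\ge0$. Then $\Delta_t\ge u_t^2/(3r_t^2)$ and $u_{t+1}=\kappa_tu_t(1+\beta_tZ_t)$. Here $\kappa_t\in(0,1]$ is $\mathcal H_t$-measurable and $\kappa_t\ge1-6a_t$.

(iii) In every round, host or override, $\Psi_{t+1}\le\Psi_t+L^2s_t$ on $G$.

*Proof.* In a host round, (1) reads $m_{t+1}=(I+\beta_tZ_t\,p_{t+1}\Sigma_{t+1})m_t$. This multiplies the coordinate along $g_{t+1}$ by $1+\beta_tZ_t$. For (i) and (ii), it remains to update $V_t$ with $m_t$ held fixed. Write $x=h_t$.

(i) The bounds on $\Delta_t$ follow from the Rayleigh quotient at $g_t$ and from interlacing.

Follow $V_t+\alpha xx^\top$ for $\alpha\in[0,1]$. By continuity we may assume that $V_t$ has simple eigenvalues and that $x$ has no zero coordinate in its eigenbasis. Then $x$ is a cyclic vector along the whole path, so both properties persist. Let $\omega_j$ be the squared $j$th eigencoordinate of $x$. First-order perturbation gives
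$$\dot\lambda_j=\omega_j,\qquad\frac{d}{d\alpha}\log\sqrt{\omega_1}=-\sum_{j\ge2}\frac{\omega_j}{\lambda_j-\lambda_1}.$$
Hence
$$\frac{d}{d\alpha}\log\Big(\sqrt{\omega_1}\prod_{j\ge2}(\lambda_j-\lambda_1)\Big)=-\sum_{j\ge2}\frac{\dot\lambda_1}{\lambda_j-\lambda_1}\le-\frac{\dot\lambda_1}{q_t-p_t+1}.$$
Integrate, then divide by $\prod_{j\ge2}\lambda_j$, whose factors are nondecreasing.

(ii) Write $g=g_t$ and $g'=g_{t+1}$. Since $p_{t+1}\le2p_t\le q_t/2$, they are not orthogonal. Let $\Gamma$ invert $V_t-p_{t+1}I$ on $g^\perp$ and vanish on $g$. Then $0\preceq\Gamma\preceq2\Sigma_t$. The eigenvector equation for $g'$ gives
$$g'=(g^\top g')g-(x^\top g')\Gamma x,\qquad\Delta_t\,g^\top g'=(x^\top g)(x^\top g').$$
So $x^\top g'=\kappa_t\,x^\top g$ with $\kappa_t=g^\top g'/(1+x^\top\Gamma x)$, and $\Delta_t=(x^\top g)^2/(1+x^\top\Gamma x)$. Finally, $x^\top\Gamma x\le2a_t\le2$ and $1-g^\top g'\le|\Gamma x|^2\le4a_t$.

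(iii) We have $\|p_{t+1}\Sigma_{t+1}-p_t\Sigma_t\|\le2s_t$. On matrices of norm at most one, the adjugate is Lipschitz and has norm at most one. Now use $r_t\le2L$ and $|m_{t+1}-m_t|\le Ls_t$. ∎

## B Proof of Theorem 1(a): Nudging

**Counting nudges.** Fix $e=e_j$ and a level $w$. A nudge of stage $j$ starts from $|y_t|\le w_t$ and adds a centered Gaussian with standard deviation $w_t/\sqrt{1+w_t}$. In level $w$ it raises the conditional mean of $|y_t|$ by at least $cw$. No round lowers that mean.

Let $\nu$ be the first round with $w_\nu\le w$. By Lemma 1 and optional stopping,
$$cw\,\mathbb E[\text{nudges of stage $j$ in level }w]\le\mathbb E[I_\nu;\nu\le T]\le2wf_1(0)\le w .$$
At most $1+\log_2n$ levels allow nudges. Hence $\mathbb EN_T\le Cd(1+\log n)$.

**Variance after each stage.** Let $\tau_j$ be the round at which stage $j$ ends. Let $S_j$ be the sum of the first $j$ diagonal entries of $\Sigma_{\tau_j}$. Set $S_j=0$ if the stage does not end by $T$.

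The posterior mean lies in the span of past actions. So all actions before $\tau_j$ lie in $\operatorname{span}(e_1,\dots,e_j)$. In particular $S_1\le1/n$.

Let $j\ge2$, $e=e_j$ and $t=\tau_j$. Apply Lemma 2 with $\tau=\tau_{j-1}$. On $G$,
$$|y_t|\sqrt{w_t}\le\delta:=4L/\sqrt n+2LS_{j-1}.$$
Either $w_t\le1/n\le\delta$, or $|y_t|>w_t$. In the second case $w_t\le\delta^{2/3}$. If also $|\theta_j|\ge2L\delta^{1/3}$, then $|y_t|\ge|\theta_j|/2$, so $w_t\le4\delta^2/\theta_j^2$.

Given $\mathcal H_{\tau_{j-1}}$ and $\theta_1$, the coordinate $\theta_j$ is standard normal. Since $\delta\lesssim1$, these bounds on $w_t$ integrate to $\lesssim\delta$.

Put $W=1/\max\{|\theta_1|,1/T\}$, so $\mathbb EW\lesssim1$. Since $S_j\le S_{j-1}+w_t$, induction gives $\mathbb E[WS_d]\lesssim n^{-1/2}$.

**Regret.** Before $\tau_d$ there are at most $dn$ nudges. By (2) there are $\lesssim n$ other rounds. Each costs at most $2L$ on $G$. Each later round costs, on $G$,
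$$|\theta|-h_t^\top\theta\le\min\{2|\theta|,\ 2|\theta-m_t|^2/|\theta|\}\le2/T+2L^2WS_d .$$
Thus $R_T\lesssim n+T/\sqrt n$. Take $n=\lceil L^k\rho^{-2}\rceil$ with $k=k(d)$ large. For large $K$, this gives $R_T\le\rho T$ and $\log n\le3\log(1/\rho)$. ∎

## C Proof of Theorem 2: The Lower Bound

Fix a policy with $R_T\le\rho T$. We may assume $\mathbb EN_T\le L^{3/2}$, since otherwise both claims hold. Put $\Lambda_0=L^{100d}$ and $B=\rho^{-1/8}$. By the choice of $K$, the number $B$ exceeds any fixed power of $L$ needed below.

Low regret requires information in every direction.

**Lemma 4 (Information is necessary).** For $1\le\Lambda\le T^{1/3}$, we have $\Pr(p_{T+1}\le\Lambda)\lesssim\rho\Lambda$.

*Proof.* Suppose $p_{T+1}\le\Lambda$ and put $g=g_{T+1}$. Then $\sum_t(g^\top x_t)^2\le\Lambda$. Given the final history, $(g^\top\theta)^2\ge1/(4\Lambda)$ with probability at least $1/2$. If this and $G$ both hold, the total regret is
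$$\frac1{2|\theta|}\sum_t\big|\theta-|\theta|x_t\big|^2\ge\frac1{2L}\Big(\frac T{8\Lambda}-L^2\Lambda\Big)\ge\frac T{20L\Lambda}.$$
Apply Markov's inequality. ∎

Once every direction is moderately well known, a few overrides can no longer restart the host.

**Lemma 5 (Late overrides are weak).** Let $\sigma$ be the first time with $p_\sigma\ge\Lambda_0$. With probability $1-o(1)$, either $\sigma$ does not occur by $T+1$, or $p_{T+1}\lesssim q_\sigma^3$.

*Proof.* Work on $G\cap\{|\theta|\ge1/L\}\cap\{N_T\le L^2\}$, which has probability $1-o(1)$. From $\sigma$ on, $1/(2L)\le r_t\le2L$. So host rounds have $s_t/(4L)\le\beta_t\le1/L$.

Let $\sigma'$ be the first $t\ge\sigma$ with $\Psi_t\le p_t^{-2/3}$.

*Noise.* For small $\beta$,
$$\mathbb E|1+\beta Z|^{1/2}=1-\beta^2/8+o(\beta^2)\le e^{-\beta^2/10}.$$
So the product of $|1+\beta_iZ_i|^{1/2}e^{\beta_i^2/10}$ over host rounds with $\beta_i\le1/L$ is a supermartingale. Apply Ville's inequality with threshold $L^3$, starting at $\sigma$, at $\sigma'$, and just after each of the first $L^2$ overrides. Outside an event of probability $2/L$, every such start $k\ge\sigma$ and every $t\ge k$ satisfy
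$$\prod_{\text{host }i\in[k,t)}|1+\beta_iZ_i|\le L^6\exp\Big(-\tfrac15\sum_{\text{host }i\in[k,t)}\beta_i^2\Big).\tag{3}$$

*Before $\sigma'$.* By Lemma 3(iii), an override multiplies $\Psi_t$ by at most $1+L^2p_t^{-1/3}\le1+L^{-2}$. It multiplies $q_t$ by at most $1+L^{-2}$ as well. Lemma 3(i) and (3) now give $\Psi_tq_t\lesssim q_\sigma$.

For $\sigma\le t<\sigma'$ we also have $\Psi_tq_t\ge p_t^{1/3}$. So $p_t\lesssim q_\sigma^3$ up to time $\min\{\sigma',T+1\}$.

*After $\sigma'$.* Put $\Lambda=p_{\sigma'}$, and consider the rounds $t\ge\sigma'$ with $p_t\le2\Lambda$. We show that they raise $p_t$ by less than $\Lambda$ in total. Then $p_{T+1}\le2\Lambda$, which finishes the proof.

In these rounds, Lemma 3 and (3) give
$$\Psi_t\le L^6(\Lambda^{-2/3}+L^4/\Lambda)\le2L^6\Lambda^{-2/3}.$$
The host rounds form at most $L^2+1$ unbroken runs. In a run that starts at $k$,
$$\Psi_t\le2L^{12}\Lambda^{-2/3}\exp\Big(-\frac{t-k}{320L^2\Lambda^2}-\sum_{i=k}^{t-1}\frac{\Delta_i}{q_i-p_i+1}\Big).\tag{4}$$
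Call a round *wide* if $q_t-p_t\ge\Lambda/L^5$, and *narrow* otherwise.

In a wide round, $|u_t|\le(3L^5)^{d-1}\Psi_t$ and $\Delta_t\le4L^2u_t^2$. Summing the square of (4), the wide rounds of one run contribute at most $L^{10d+29}\Lambda^{2/3}$.

In a narrow round, $q_t-p_t+1\le2\Lambda/L^5$. Once narrow rounds have contributed $\Lambda/L^3$ within a run, (4) gives $\Psi_t\le2L^{12}e^{-L^2/2}$ for the rest of that run. The two bounds on $\Delta_t$ in Lemma 3(i) show that narrow rounds satisfy
$$\Psi_t\ge r_t\sqrt{\Delta_t}\,\big(\Delta_t/(3\Lambda)\big)^{d-1}.$$
Since $\Lambda\le T+1$, all further narrow increments in the run are negligible. So its narrow rounds contribute at most $\Lambda/L^3+2$.

Including overrides, the total growth is at most
$$(L^2+1)\big(L^{10d+29}\Lambda^{2/3}+\Lambda/L^3+2\big)+L^2 .$$
This is less than $\Lambda$, because $\Lambda\ge L^{100d}$. ∎

Call round $t$ a *trap* if $p_t\le\Lambda_0$, $q_t\ge B$ and $|u_t|\le\sqrt{s_t}$. Let $\tau$ be the first trap.

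**Lemma 6 (A trap is unavoidable).** $\Pr(\tau\le T)=1-o(1)$.

*Proof.* By Lemma 4, $p_{T+1}>\rho^{-1/2}=B^4$ with probability $1-o(1)$. Lemma 5 then gives $q_\sigma\ge3B$. So at least $B$ rounds before $\sigma$ have $q_t\ge B$. When $N_T\le L^2$, at least $B/2$ of them are host rounds.

If none is a trap, Lemma 3(ii) shows that each raises $p_t$ by at least $1/(12L^2\Lambda_0)$ on $G$. This contradicts $p_\sigma\le\Lambda_0+1$. ∎

On $\{\tau\le T\}$, take $e=g_\tau$ and use $y_t,w_t,I_t,f_t$ from Appendix A for $t\ge\tau$. Note that $1/\Lambda_0\le w_\tau\le1$ and $y_\tau^2\le w_\tau$.

**Lemma 7 (Each scale charges a constant).** For every $w\in[B^{-1/8},B^{-1/16}]$ there is an event $F\subseteq\{\tau\le T\}$ with $\Pr(F)\lesssim\sqrt w$ and
$$\mathbb E\Big[\mathbf 1_F\sum_{\text{overrides }t\ge\tau}\frac{w_t}w\,\mathbf 1\{w_t\le w\}\Big]\ge\frac1{100}.$$

*Proof.* Put $w_*=B^{-1/4}$ and $P=I-ee^\top$.

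*The potential tracks $|y_t|$.* For $t\ge\tau$ we have $P\Sigma_tP\preceq I/B$. Hence $s_t|Pg_t|^2\le1/B$ and $w_t\le s_t\le w_t+d/B$.

Suppose $w_t\ge w_*/2$. Then $s_t\le2w_t$, and $g_t$ is within $2B^{-3/8}$ of $\pm e$. Also $\prod_{j\ge2}(1-\lambda_1/\lambda_j)\ge1-2dB^{-3/4}$. Therefore
$$\big|\Psi_t-|y_t|\big|\le3B^{-3/8}r_t.\tag{5}$$

*Order $w$ of growth remains.* Let $\nu$ be the first $t\ge\tau$ with $w_t\le w$, or $T+1$ if there is none. Then $w_\nu>w/2$.

Add a fictitious Gaussian observation of $e^\top\theta$ at time $\nu$ that brings its variance to exactly $w/2$. Call the new mean $y^*$. The error $e^\top\theta-y^*$ is $\mathcal N(0,w/2)$ and independent of the enlarged history. Dividing characteristic functions shows that $y^*\sim\mathcal N(y_\tau,w_\tau-w/2)$ given $\mathcal H_\tau$.

The derivative of $\mathbb E|\mathcal N(y,v)|$ in $v$ is the $\mathcal N(y,v)$ density at zero. Jensen's inequality therefore gives
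$$\mathbb E[I_\nu\mid\mathcal H_\tau]\ge\mathbb E[\,|e^\top\theta|-|y^*|\mid\mathcal H_\tau]=\int_{w_\tau-w/2}^{w_\tau}\frac{e^{-y_\tau^2/(2v)}}{\sqrt{2\pi v}}\,dv\ge\frac w{14}.$$

*Localization.* Let
$$F=\{\tau\le T,\ w_\nu\le w,\ |y_\nu|\le L\sqrt w,\ r_\nu\ge6L\sqrt w\}.$$
Imposing the last three conditions in turn removes only $o(w)$ from $\mathbb E[I_\nu;\tau\le T]$:

- The event $w_\nu>w$ has probability $\lesssim\rho/w$ by Lemma 4, and $I_\nu\le1$.
- If $|y_\nu|>L\sqrt w$, then $I_\nu$ is negligible by Lemma 1.
- If $r_\nu<6L\sqrt w$, then $|\theta|\le8L\sqrt w$ on $G$. This has probability $\lesssim w$ because $d\ge2$, and $I_\nu\le\sqrt w$.

With Lemma 6, this gives $\mathbb E[I_\nu;F]\ge w/20$. On $F\cap G$ we have $|e^\top\theta|\le2L\sqrt w$. Since $f_\tau\le\sqrt{\Lambda_0}$, we get $\Pr(F)\lesssim\sqrt w$.

*The growth must occur.* On $F$, let $\nu'$ be the first $t\ge\nu$ at which $w_t\le w_*$, or $r_t\notin[2L\sqrt w,2L]$, or $t=T+1$. The second case is impossible on $G$, where $|m_t-m_\nu|\le3L\sqrt w$. Lemmas 1 and 4 give
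$$\mathbb E[I_{\nu'};F]\le2w_*\sqrt{\Lambda_0}+\Pr(p_{T+1}\le1/w_*)+\Pr(G^c)=o(w).$$
Now $\mathbb E[\,|y_{\nu'}|-|y_\nu|\,;F]=\mathbb E[I_\nu-I_{\nu'};F]$. At any stopping time, $r_t$ has mean at most $\sqrt d$. So (5) yields
$$\mathbb E[\Psi_{\nu'}-\Psi_\nu;F]\ge w/25 .$$

*Only overrides supply it.* Consider a round in $[\nu,\nu')$. A host round has $\beta_t\le1/L$, so $\mathbb E[\,|1+\beta_tZ_t|\mid\mathcal H_t]\le1+e^{-L^2/2}$. By Lemma 3(i), it raises the conditional mean of $\Psi_t$ by at most a negligible amount. By (5), an override raises it by at most $s_t+w_*\le3w_t$. Summing over rounds proves the claim. ∎

**Proof of Theorem 2.** Sum Lemma 7 over dyadic $w$ in its range. There are at least $c\log(1/\rho)$ such values. Each override receives total weight $\sum_{w\ge w_t}w_t/w\le2$. This proves the first claim.

For the second, take $w=B^{-1/8}=\rho^{1/64}$. Then
$$1/100\le\mathbb E[N_T;F]\le\big(\mathbb EN_T^2\,\Pr(F)\big)^{1/2}.$$
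So $\rho^{-1/128}\lesssim\mathbb EN_T^2$, which suffices for large $K$. ∎

## D Proof of Theorem 4: Independent Arms

Constants in this appendix may depend on $d$.

**Lower bound.** We show that, for each integer $1\le n\le T/6$, every policy has $\mathbb EN_T\ge c\sqrt n$ or $R_T\ge cT/n$. Taking $n$ to be a small multiple of $1/\rho$ then gives the claim.

Put $\delta=n^{-1/2}$ and
$$\Theta=\{\theta:\ 0\le\theta_1\le1,\ |\theta_2-\theta_1|\le\delta,\ \theta_j\le-1\text{ for }j\ge3\}.$$
Then $\Pr(\Theta)\ge c\delta$. Fix $\theta\in\Theta$, and give each arm an infinite stack of rewards. After $k$ pulls, the posterior mean of arm $i$ has error
$$X_i(k)=(W_i(k)-\theta_i)/(k+1),$$
where $W_i$ is a standard Gaussian random walk. By the Hájek–Rényi inequality, with probability at least $3/4$ we have $|X_i(k)|\le6\delta$ for $i=1,2$ and all $k\ge n$.

Consider the first time, if any, at which both arms have at least $n$ pulls. One arm $i$ has exactly $n$; call the other $j$. Condition on a history at this time with both errors at most $6\delta$ in size. The unread parts of the stacks are fresh, so the following events are independent:

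- All later errors of arm $j$ are at least $-8\delta$. By Hájek–Rényi, this has probability at least $3/4$.
- $X_i(k)\le-10\delta$ for all $k\in[2n,3n]$. It suffices that the fresh walk stays below $-64\sqrt n$ from step $n$ to step $2n$. This has probability at least $c$.

If both hold, pulls $2n+1,\dots,3n$ of arm $i$ are overrides whenever they are made. Let $n_1,n_2$ be the final counts. We have shown that
$$\Pr\nolimits_\theta\big(N_T\ge n\ \text{ or }\ \min\{n_1,n_2\}<3n\big)\ge c\qquad\text{for all }\theta\in\Theta .$$
So either $\mathbb EN_T\ge cn\delta=c\sqrt n$, or $\Pr(n_i<3n\mid\Theta)\ge c$ for some $i\in\{1,2\}$.

In the second case, shift $\theta$ to $\theta'=\theta+2\delta e_i$. The event $\{n_i<3n\}$ depends on at most $3n$ rewards of arm $i$. Their likelihood ratio has second moment $e^{12}$, so Cauchy–Schwarz gives
$$\Pr\nolimits_{\theta'}(n_i<3n)\ge e^{-12}\Pr\nolimits_\theta(n_i<3n)^2 .$$
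Under $\theta'$, arm $i$ is best by at least $\delta$, so this event costs at least $T\delta/2$. The shift changes the prior density on $\Theta$ by a bounded factor. Integrating over $\Theta$ and using Jensen's inequality gives $R_T\ge cT\delta^2$.

**Upper bound.** Pull all arms in sweeps. Stop after sweep $k$ if $k=n$, or if one posterior mean leads all others by more than $2L/\sqrt{k+1}$. Then follow the host.

The gap $D$ between the two best arms satisfies $\Pr(D\le z)\le Cz$. On $G$ there are at most $\min\{n,\,1+16L^2/D^2\}$ sweeps. Hence $\mathbb EN_T\lesssim\sqrt n$.

On $G$, the leader at the stop is optimal unless its gap, and hence $D$, is at most $2L/\sqrt n$. Its expected gap is therefore $\lesssim1/n$. The largest posterior mean is a submartingale, so later host rounds do no worse in expectation. Thus $R_T\lesssim\sqrt n+T/n$. Take $n=\lceil L^k/\rho\rceil$ with $k=k(d)$ large. ∎

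## E Proof of Theorem 1(b): Square-Root Regret

An override costs at most $2L$ on $G$. A host round has conditional regret
$$\mathbb E[\,|\theta|\mid\mathcal H_t]-r_t\le\sqrt{r_t^2+\operatorname{tr}\Sigma_t}-r_t\le\frac{\operatorname{tr}\Sigma_t}{2r_t}.\tag{6}$$

### E.1 All Directions but One

Stage $j=1,\dots,d-1$ starts with a subspace $U_j$ of dimension $d-j+1$. On it $\Sigma_t$ acts as $v_jI$, and $m_t\perp U_j$. Initially $U_1=\mathbb R^d$ and $v_1=1$.

1. *Probe.* Play an orthonormal basis of $U_j$ in full sweeps. Stop when the projection $z$ of $m_t$ on $U_j$ satisfies $|z|\ge4L\sqrt v$, where $v$ is the current variance on $U_j$. Set $v_{j+1}=v$ and $U_{j+1}=U_j\cap z^\perp$.
2. *Settle.* Follow the host until $\|m_t\|_t^2\le r_tv_{j+1}/\sqrt T$.

While settling, the host stays orthogonal to $U_{j+1}$, so the next stage starts as required. Let $S_j$ be the trace of $\Sigma_t$ on $U_{j+1}^\perp$ at the end of stage $j$, with $S_0=0$. If the horizon intervenes, set undefined $S_j$ to zero and undefined $v_j$ to the variance after the last full sweep.

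Let $r$ be the value of $r_t$ after the first probe. On $G$, all later rounds satisfy
$$r/2\le r_t\le2r,\qquad r_t\ge2L\sqrt{s_t}.\tag{7}$$

**Overrides.** Let $v_j\chi_j$ be the squared norm of the projection of $\theta$ on $U_j$. Given the start of stage $j$, the variable $\chi_j$ is chi-squared with at least two degrees of freedom. It has bounded density, so $\min\{1/\chi_j,T+1\}$ has conditional mean $\lesssim1$.

On $G$, a sweep starts only if $v_j\chi_j\le25L^2v$. Hence
$$1/v_{j+1}\le\min\{50L^2/(v_j\chi_j),\ T+1\}.$$
Induction gives $\mathbb E[1/v_d]\lesssim1$. The probes use at most $d/v_d$ overrides in total.

**Variance.** We claim that $\mathbb E[S_j/r]\lesssim T^{-1/2}$. For $j=1$, the settling rule and (7) give $S_1/r\le T^{-1/2}$ on $G$.

For $j\ge2$, take $e=z/|z|$ and let $t$ be the end of the stage. On $G$ we have $y_t\ge|z|/2\ge2L\sqrt{w_t}$ and $y_t\ge\frac25\sqrt{v_j\chi_j}$. Lemma 2, anchored at the start of the stage, gives
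$$y_t\sqrt{w_t}\le2\big(2rv_j/\sqrt T\big)^{1/2}+2LS_{j-1}.$$
If the second term is the larger, then $w_t\le2S_{j-1}$. Otherwise $w_t/r\lesssim1/(\sqrt T\chi_j)$. Also $w_t/r\le1$ and $S_j\le S_{j-1}+w_t$. The claim follows by induction.

**Regret.** While settling, $\operatorname{tr}\Sigma_t\le S_{j-1}+dv_{j+1}$ and $v_{j+1}/r_t\le\sqrt T\,a_t$. By (2), (6) and (7), these rounds cost $\lesssim\sqrt T$ in expectation.

### E.2 The Last Direction

Let $e$ be a unit vector spanning $U_d$, and put $S=S_{d-1}$. We condition on the start of this last stage. We omit terms from $G^c$, whose expectations are negligible.

Call a round *live* if $w_t\ge100S$. Other rounds follow the host and cost $\lesssim S/r$ each.

Choose $g_t^\top e\ge0$. We have $w_t\le s_t\le w_t+S$, $q_t\ge1/S$, and $1-(g_t^\top e)^2\le S/s_t$. So Lemma 3(ii) applies in live host rounds. By (7), they preserve the sign of $u_t$ on $G$.

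The policy keeps a center $\bar y$, initially zero. In a live round it nudges along $g_t$ if all three tests below pass, and otherwise follows the host:
$$\text{(A)}\ \ \|m_t\|_t^2\le r_tw_t/\sqrt T,\qquad\text{(B)}\ \ |u_t|\le w_t,\qquad\text{(C)}\ \ |y_t-\bar y|\le\sqrt{w_t/L}.$$
At the first nudge of each level, it resets $\bar y$ to $y_t$. There are at most $2L$ levels. The first round of the stage, if live, is a nudge.

**Reaching a level.** Let $E_w$ be the event that some live round of level $w$ passes (C). Between resets, $f_t(\bar y)$ is a martingale. Each reset multiplies it by at most $\exp(1/(2L))$, so all resets together contribute a bounded factor. It starts below $v_d^{-1/2}$, and it is at least $c/\sqrt w$ when (C) holds in level $w$. Optional stopping gives
$$\Pr(E_w)\le C\sqrt{w/v_d}.\tag{8}$$

**Nudges in a level.** Condition on the first nudge of level $w$, and stop when the level, the live rounds or the horizon end. Write $u_{t+1}=\kappa_tu_t+\xi_t$, with $\kappa_t=1$ for nudges.

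The $\xi_t$ are conditionally centered Gaussians. By (2), their variances sum to at most $Q=4dw\log(1+T)$. Thus $u_t^2+Q$, minus the variance used so far, is a nonnegative supermartingale that dominates $u_t^2$. Ville's inequality gives
$$\mathbb E\max_t|u_t|\le2\sqrt{w^2+Q}\lesssim\sqrt w .$$

A nudge raises the conditional mean of $|u_t|$ by at least $cw$. A host round lowers it by at most $6a_t|u_t|$. By (2), the level has $\lesssim w^{-1/2}$ nudges in expectation. With (8), the whole stage has $\lesssim v_d^{-1/2}$.

**Regret.** By (6), a live host round costs at most $w_t/r_t$. It falls into one of three cases.

*Case 1: (A) fails.* Then $w_t/r_t\le\sqrt T\,a_t$. These rounds cost $\lesssim\sqrt T$ by (2).

*Case 2: (C) holds and (B) fails.* Then $r_t^2a_t\ge s_tu_t^2\ge w_t^3$, so $w_t/r_t\le\sqrt{a_t/w_t}$. By Cauchy–Schwarz and (2), level $w$ costs $\lesssim\sqrt{T/w}$ on $E_w$. By (8), the expected total is $\lesssim\sqrt{T/v_d}$.

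*Case 3: (A) holds and (C) fails.* Condition on the setting of a center $\bar y$ in level $w$. Put
$$\delta=2\big(2rw/\sqrt T\big)^{1/2}+2LS,\qquad\epsilon^2=L\delta,\qquad D=|e^\top\theta-\bar y| .$$
On $G$, Lemma 2 gives
$$\|m_t-(y_t-\bar y)e\|_t\le\delta\tag{9}$$
at all later times. In a Case 3 round with this center, it also gives $|y_t-\bar y|\sqrt{w_t}\le\delta$. Since (C) fails, $w_t\le\epsilon^2$. If $D\ge2L\epsilon$, then $|y_t-\bar y|\ge D/2$. Hence
$$w_t\lesssim\epsilon^4/(\epsilon^2+D^2).$$
Let $E$ be the event that $G$ holds and such a round occurs. We claim that
$$\mathbb E\big[(\epsilon^2+D^2)^{-1};E\big]\lesssim1/w.\tag{10}$$

This is immediate if $\epsilon^2\ge w/2$. Otherwise, condition on the first round $k$ after level $w$. We may assume that it exists and is live, since otherwise $E$ fails. Suppose $u_k\ge0$; the other case is symmetric.

Let $\nu$ be the first $t\ge k$ that is a nudge, is not live, has $w_t\le\epsilon^2$, or equals $T+1$. Then $w_\nu\ge\max\{\epsilon^2/2,\,50S\}$, so $g_\nu^\top e\ge1/2$. On $E$ we have $w_\nu\le\epsilon^2$, because a nudge after level $w$ would reset the center.

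On $G$, sign preservation gives $u_\nu\ge0$. Projecting (9) on $g_\nu$ then gives
$$y_\nu-\bar y\ge-2\delta/\sqrt{s_\nu}\ge-\epsilon .$$

For $b\ge4L\epsilon$, let $J=[\bar y-2L\epsilon,\ \bar y+b]$. Let $J'$ be its reflection in its left endpoint. Consider the martingale
$$Y_t=\Pr(e^\top\theta\in J\mid\mathcal H_t)-\Pr(e^\top\theta\in J'\mid\mathcal H_t).$$
The density $f_k$ is $C/w$-Lipschitz, so $Y_k\le Cb^2/w$. On $G$ we have $Y_\nu\ge0$, because $y_\nu$ lies to the right of the reflection point. On $E\cap\{D\le b/2\}$, the mean $y_\nu$ is at least $L\epsilon$ inside $J$, so $Y_\nu\ge1/2$. Hence
$$\Pr(E,\ D\le b/2)\le Cb^2/w .$$
On $G$ we have $D\le3L$, and always $\epsilon^2\ge S\ge1/(T+1)$. Summing over $O(L)$ dyadic values of $b$ proves (10).

Since $S\le w$, Case 3 costs
$$\lesssim\frac Tr\cdot\frac{\epsilon^4}w\lesssim\sqrt T+\frac{TS}r$$
for each of the at most $2L$ centers.

Finally, average over the start of the stage. Section E.1 gives $\mathbb E\,v_d^{-1/2}\lesssim1$ and $\mathbb E[S/r]\lesssim T^{-1/2}$. Therefore $\mathbb EN_T\lesssim1$ and $R_T\lesssim\sqrt T$. ∎
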